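# UAV Optimal Guidance in Kraichnan Turbulence: The Long-Range Cost and the Forecast Horizon Needed to Attain It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves, in the long-range limit, the time-energy optimal guidance problem between two points in a turbulent wind. The wind is a smooth incompressible mean field plus incompressible Gaussian eddies that are regular in space and white in time (the Kraichnan model). The spectrum is assumed nondegenerate, and the dimension is any $d\ge2$. As the ratio $\varepsilon$ of eddy size to flight distance tends to zero, the eddies cease to affect an open-loop flight. Nevertheless, the optimal cost converges in probability to that of a vehicle which may add, free of charge, any velocity from a fixed convex body. An error-free forecast much longer than $\log(1/\varepsilon)$ eddy times suffices to attain this cost and to hit the target exactly, with probability tending to one. A forecast shorter than a small multiple of $\log(1/\varepsilon)$ gives no gain in the limit. For a spatially uniform mean wind, the limit law is Zero-Effort-Miss/Zero-Effort-Velocity (ZEM/ZEV) guidance with a dead zone.

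## I. Introduction

Small unmanned aerial vehicles (UAVs) and airships fly at speeds comparable to that of the wind. Their guidance systems must treat it both as a disturbance and as a resource. Two questions follow: how much can be saved by exploiting the wind, and how far ahead must it be known? We answer both for long flights in a standard model of turbulence.

Weighting flight time against squared acceleration leads to the linear quadratic minimum-time problem [2], [3], whose feedback form is the ZEM/ZEV law [4]. De Paiva, Carvalho and Rodrigues [1] took the control to be the acceleration relative to the air, and obtained closed-form solutions for a wind of constant acceleration. For winds that vary in space they proposed a sub-optimal iteration, leaving the optimal cost undetermined. We keep their vehicle model and performance index.

The use of chaos to reach a target with tiny controls in logarithmic time goes back to Shinbrot, Ott, Grebogi and Yorke [5]. Navigation in turbulence has been studied numerically [6], [7]. In particular, Qiu and Gustavsson [7] let swimmers intercept precomputed fast trajectories, and found that the interception time limits the gain of slow swimmers. Our guidance law is of this kind, and we prove it asymptotically optimal.

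There are two related lines of rigorous work. Long-range limits in random incompressible flows are known for swimmers that have a fixed positive speed and turn instantly [8], [9]. Our vehicle lacks this authority, since its air velocity changes by a vanishing amount during the life of an eddy. For uncontrolled Brownian flows, exceptional air parcels are known to travel at a positive speed [10], [11], and limit shapes have been obtained in the plane [12], [13]. These results concern sets of parcels. They do not tell whether one vehicle can reach the fastest parcels, outrun them, or leave them to arrive at a given point.

For the wind model of Section II, this paper contributes:

1. the limit of the optimal cost, for rendez-vous and intercept (Sec. III);
2. the order $\log(1/\varepsilon)$ of the forecast horizon that separates no gain from the full gain (Sec. III);
3. exact transfers at a positive speed with vanishingly small controls (Secs. IV, V);
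4. a closed-form limit law for spatially uniform mean winds (Sec. VII).

Section II formulates the problem and Section III states the solution. Sections IV and V study flight with small controls, and Section VI proves the main theorem. Section VII gives the ZEM/ZEV form, and Section VIII concludes.

## II. Problem Formulation

### A. Wind model

Let $d\ge2$. The mean wind $\bar w(r,t)$ is smooth and divergence-free. It is bounded, with all its derivatives, on $\mathbb R^d\times[0,T]$ for every $T$. The eddies are described, as in [14], by a centered Gaussian vector field $W$ with

$$\mathbb E[W(x,s)W(y,t)^\top]=\min(s,t)\,b(x-y),\qquad b(x)=\int\cos(k\cdot x)\,\Phi(k)\,dk .$$

The spectrum $\Phi$ is even, and its values are real positive semidefinite matrices. We assume:

- **(W1)** $\Phi(k)k=0$ and $\int(1+|k|)^{10}\operatorname{tr}\Phi(k)\,dk<\infty$.
- **(W2)** $\Phi(k)$ is positive definite on $k^\perp$ for $k$ in a set of positive measure.
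- **(W3)** Either $\bar w$ does not depend on $r$, or there are $c>0$ and an integer $\alpha$ such that $\xi\cdot\Phi(k)\xi\ge c|k|^2(1+|k|)^{-2\alpha}|\xi|^2$ for all $k$ and all $\xi\perp k$.

An isotropic example is $\Phi(k)=(|k|^2I-kk^\top)(1+|k|^2)^{-\alpha}$ with $2\alpha>d+12$.

Let $\phi_{s,t}$ be the flow of $dx=W(x,dt)$, and put $\phi_t=\phi_{0,t}$. Let $\mathcal F_t$ be the filtration of $W$. We use the following standard facts [15, Chs. 3, 4].

**(F1)** The $\phi_{s,t}$ are volume-preserving $C^3$ diffeomorphisms with jointly continuous derivatives. They are independent over disjoint time intervals, and their law is invariant under space-time translations. The map $\phi_t^{-1}$ has the law of $\phi_t$. Each $\phi_t(x)-x$ is a Brownian motion with covariance $b(0)$.

**(F2)** The suprema of $|D\phi_t(x)|$ and $|D^2\phi_t(x)|$ over bounded sets of $(x,t)$ have all moments. The same holds for the flows $\phi^q$ of $dx=q\,dt+W(x,dt)$, with the supremum also taken over a bounded set of constant vectors $q$.

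A *path with drift $g$*, for a bounded measurable $g$, is a curve

$$X(t)=\phi_t(y(t)),\qquad \dot y=D\phi_t(y)^{-1}g(t).\tag{1}$$

This is the variation-of-constants form of $dX=g\,dt+W(X,dt)$. It makes sense for each realization, even if $g$ depends on the future wind. Solutions do not explode: since $\det D\phi_t=1$, (F2), homogeneity and the Borel–Cantelli lemma show that $D\phi_t(y)^{-1}$ grows sublinearly in $y$. The Itô–Wentzell formula and the chain rule give one more fact.

**(F3)** Let $f(x,t)$ be deterministic, continuous, and bounded with all its $x$-derivatives. A path with drift $g$ in the wind $W+\int f\,dt$ is the same as a path with drift $g+f(X,t)$ in $W$. In particular, for a deterministic $C^1$ curve $\gamma$, the path $X$ has drift $\dot\gamma+g$ in $W$ exactly when $X-\gamma$ has drift $g$ in
$$W^\gamma(x,t)=\int_0^tW(x+\gamma(s),ds).$$
The field $W^\gamma$ has the law of $W$.

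### B. Vehicle and performance index

The position $r$ and the air-relative velocity $v$ satisfy

$$dr=\big(v+\bar w(r,t)\big)dt+\varepsilon W(r/\varepsilon,\,dt/\varepsilon),\qquad \dot v=u,\qquad r(0)=r_0,\quad v(0)=v_0 .\tag{2}$$

This means that $X(s)=r(\varepsilon s)/\varepsilon$ is a path with drift $g(s)=v(\varepsilon s)+\bar w(r(\varepsilon s),\varepsilon s)$. For a given $C_I>0$, we minimize

$$J=\int_0^T\Big(\tfrac12|u|^2+C_I\Big)dt\tag{3}$$

over $u$ and the flight time $T$, subject to $r(T)=r_f\ne r_0$. The rendez-vous case also requires $v(T)=v_f$. In the intercept case $v(T)$ is free. Let $V^\varepsilon$ be the infimum when the whole wind is known.

**Remark II.1.** In eddy units, this is a flight of length of order $1/\varepsilon$ through turbulence of fixed strength, with trade-off coefficient $\varepsilon^2C_I$. We prescribe air-relative boundary velocities because a white-in-time wind has no instantaneous ground velocity.

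A *guidance law with horizon $H\in[0,\infty]$* is a random pair $(u,T)$ such that, for every $t\ge0$, the restriction of $u$ to $[0,t]$ is $\mathcal F_{t/\varepsilon+H}$-measurable. A family of laws indexed by $\varepsilon$ is *successful* if its errors in the terminal constraints tend to zero in probability. It is *exact* if these errors vanish with probability tending to one.

## III. Problem Solution

For a compact convex set $A\ni0$, let $V_A$ be the minimum of (3), with the same boundary conditions, for the deterministic system

$$\dot r=v+\bar w(r,t)+z,\qquad \dot v=u,\qquad z(t)\in A .\tag{4}$$

The input $z$ costs nothing. The value $V_0:=V_{\{0\}}$ is the optimal cost in the mean wind alone.

The set that matters is determined by the fastest air parcels. For $e\in\mathbb R^d$ and integers $N\ge1$, put

$$S_N(e)=\max_{x\in[0,N]^d}e\cdot(\phi_N(x)-x),\qquad h(e)=\inf\{c:\ \mathbb P(S_N(e)>cN)\to0\},$$

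$$K=\{z:\ e\cdot z\le h(e)\text{ for all }e\}.$$

**Theorem III.1.** *Assume (W1)–(W3). The set $K$ is compact and convex, depends only on $\Phi$, and contains $0$ in its interior. It is a ball centered at $0$ if $W$ is isotropic. For both rendez-vous and intercept, $V^\varepsilon\to V_K$ in probability as $\varepsilon\to0$. More precisely:*

*(a) Every successful family, with any horizon, satisfies $\mathbb P(J<V_K-\eta)\to0$ for all $\eta>0$.*

*(b) If $H/\log(1/\varepsilon)\to\infty$, there is an exact family with horizon $H$ and $J\to V_K$. Its controls converge uniformly to any prescribed optimal control $u^*$ of (4) with $A=K$.*

*(c) There is $c_2>0$, depending on $\Phi$, $\bar w$, $C_I$ and the boundary data, with the following property. If $H\le c_2\log(1/\varepsilon)$, every successful family satisfies $\mathbb P(J<V_0-\eta)\to0$ for all $\eta>0$. A successful open-loop law has cost $V_0$.*

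*(d) $V_K<V_0$, except for a rendez-vous with $V_0=\sqrt{2C_I}\,|v_f-v_0|$.*

The proof occupies Sections IV–VI.

**Remark III.2.** By (c), even complete knowledge of the present and past wind gives no gain in the limit. Applying the laws of [1] to a mean wind of constant acceleration is then asymptotically optimal. By (b) and (d), a forecast covering a vanishing fraction of the flight lowers the cost by a fixed amount, apart from the exceptional case in (d).

## IV. Transfers Between Two Points with Small Controls

A *$\delta$-trim* on an interval is a Lipschitz drift $a$ that vanishes at both ends and satisfies $|a|\le\delta$ and $|\dot a|\le\delta$. Trims can be concatenated. They form a compact set on which endpoints depend continuously, so the choices below can be made measurably.

We write "w.h.p." for "with probability tending to one". We write $Y=O_P(n)$ if $Y/n$ is bounded in probability. Limits are proved along arbitrary sequences of data, and hence are uniform in the data. The closed ball is denoted by $B(x,\rho)$. We will use

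$$|p+U|\le|p|+\frac{p\cdot U}{|p|}+\frac{|U|^2}{2|p|}\qquad(p\ne0).\tag{5}$$

### A. A speed limit

**Lemma IV.1.** *Let $D(t)$ be the supremum of $|X(s)-X(0)|$ over $s\le t$ and over paths from $[0,1]^d$ with $|g|\le B$. For all $B,\theta>0$ there is $\lambda$ with $\mathbb Ee^{\theta D(t)}\le e^{\lambda(1+t)}$. In particular, there is $\Lambda_B$ with $\mathbb P(D(t)>\Lambda_Bt)\le e^{-t}$ for $t\ge1$.*

*Proof.* Use the maximum norm. For a closed unit lattice cube $Q$, let $\sigma(Q,s)$ be the first time by which some path with $|g|\le B$, starting in $Q$ at a time $\ge s$, has moved a distance 1. This is a stopping time. The variables $\sigma(Q,s)-s$ all have the law of one variable $\sigma$, and $\sigma>0$ almost surely by continuity of the flow and its derivative.

Suppose a path moves a distance $j\in\mathbb N$ by time $t$. Mark its starting point, and make a new mark whenever it has moved a distance 1 from the last one. The first $j$ marks lie in cubes $Q_0,\dots,Q_{j-1}$, each equal or adjacent to the previous one. There are at most $3^{dj}$ such chains.

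For this chain, the times $\sigma_0=0$, $\sigma_{i+1}=\sigma(Q_i,\sigma_i)$ satisfy $\sigma_j\le t$. For each fixed chain their increments are independent copies of $\sigma$, by the strong Markov property. The probability of such a path is therefore at most $e^{\lambda t}(3^d\,\mathbb Ee^{-\lambda\sigma})^j$. Finally, $\mathbb Ee^{-\lambda\sigma}\to0$ as $\lambda\to\infty$. ∎

We write $\Lambda=\Lambda_1$.

### B. The motion of two parcels

We use Nash's method [16]. See [17] for weighted Poincaré inequalities in a related Kraichnan setting.

Let $\rho\le1/2$, and let $f\le C\rho^{-d}$ be a smooth probability density supported in $B(x,\rho)$. Let $X^1_t,X^2_t$ be the images under $\phi_t$ of two independent points with density $f$. Their joint density is $F_t=\mathbb E[(f\circ\phi_t^{-1})^{\otimes2}]$.

Use the coordinates $\bar x=(x_1+x_2)/2$ and $y=x_1-x_2$, and define

$$\mathcal E(F)=\int\tfrac12\nabla_{\bar x}F\cdot(b(0)+b(y))\nabla_{\bar x}F+2\,\nabla_yF\cdot(b(0)-b(y))\nabla_yF .$$

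Since $\operatorname{div}b=0$, the generator of the pair is in divergence form. By (F2), $F_t$ has two derivatives in $L^2$, locally uniformly in time. Hence, with $\|\cdot\|$ the $L^2$ norm,

$$\tfrac{d}{dt}\|F_t\|^2=-\mathcal E(F_t).\tag{6}$$

Let $\Pi_s$ average over the cubes of a grid of side $s$ in $(\bar x,y)$, one of which is centered at the origin.

**Lemma IV.2.** *For $s\ge2$,*
$$\|F-\Pi_sF\|^2\le Cs^2\mathcal E(F).\tag{7}$$
*There is $C_0$ such that, for $t\ge C_0\log(1/\rho)$,*
$$\|F_t\|^2\le Ct^{-d},\qquad \mathbb P(|X^1_t-X^2_t|\le R)\le C_R\,t^{-1/4}.\tag{8}$$

*Proof.* We have
$$\xi\cdot(b(0)\pm b(y))\xi=\int(1\pm\cos k\cdot y)\,\xi\cdot\Phi(k)\xi\,dk.$$
By (W2) this is positive for $\xi,y\ne0$, and so is $\int(k\cdot y)^2\,\xi\cdot\Phi\xi\,dk$. Also $b(y)\to0$ at infinity. Compactness gives

$$\mathcal E(F)\ge c\int|\nabla_{\bar x}F|^2+\min(|y|,1)^2|\nabla_yF|^2 .$$

The variance on a product cell is at most the sum of the averaged variances in the two factors. The ordinary Poincaré inequality treats every factor except the central $y$-cube $Q$. There we claim

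$$\int_Q|F-F_Q|^2\le C\int_Q|y|^2|\nabla F|^2,$$

where $F_Q$ is the mean. By scaling, take $Q$ of side 1. Let $c'$ be the mean of $F$ on the connected domain $Q\setminus B(0,1/8)$, where the ordinary inequality applies. On $B(0,1/8)$, apply Hardy's inequality $\int G^2\le4d^{-2}\int|y|^2|\nabla G|^2$ to $G=\chi(F-c')$. Here $\chi$ is a cutoff equal to 1 on that ball and supported in $B(0,1/4)$. This proves the claim. On the cube of side $s$ we have $|y|\le\sqrt d\,s\min(|y|,1)$, so (7) follows.

Put $\mathcal N=\|F_t\|^2$. Since $F_t$ has mass 1, (7) gives $\mathcal N\le Cs^2\mathcal E(F_t)+s^{-2d}$. Taking $s=\max(2,(2/\mathcal N)^{1/(2d)})$ and using (6), we obtain
$$-\dot{\mathcal N}\ge c\min(\mathcal N,\mathcal N^{1+1/d}).$$
As $\mathcal N(0)\le C\rho^{-2d}$, the first bound in (8) follows.

For the second bound, $\mathbb P(|X^1_t-x|>t^{3/4})\le Ct^{-1/2}$. By Cauchy–Schwarz, the rest of the event has probability at most $C_R\|F_t\|t^{3d/8}\le C_Rt^{-d/8}$. ∎

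**Lemma IV.3.** *Suppose $\tau\to\infty$, $\log(1/\rho)=o(\tau)$ and $|x-x'|=O(\sqrt\tau)$. Then w.h.p. $\phi_\tau(B(x,\rho))$ meets $B(x',\rho)$.*

*Proof.* Take $x=0$. Choose densities $f,f'$ as above in the two balls, with pair densities $F_t,F'_t$. It suffices to show that $Y=\int f\,(f'\circ\phi_\tau)$ is positive w.h.p. If $p_t$ is the density of $N(0,tb(0))$, then

$$\mathbb EY=(1+o(1))\,p_\tau(x')\ge c\tau^{-d/2}.$$

For $0<t<\tau$, volume preservation gives $Y=\int(f\circ\phi_t^{-1})(f'\circ\phi_{t,\tau})$. Thus $\mathbb EY^2=\langle F_t,F'_{\tau-t}\rangle$ by (F1).

By (6) and (8), some $t\in[\tau/3,2\tau/3]$ has $\mathcal E(F_t)\le C\tau^{-d-1}$. Fix $\eta>0$ and put $s=\eta\sqrt\tau$. Then (7) and (8) yield

$$\mathbb EY^2=\langle\Pi_sF_t,\Pi_sF'_{\tau-t}\rangle+O(\eta\tau^{-d}).\tag{9}$$

The cross-variation of $X^1$ and $X^2$ is $\int b(X^1-X^2)\,dt$. Up to time $\tau$ it is $o(\tau)$ in $L^1$, by (8) and the decay of $b$. Pass to a subsequence along which $t/\tau$ and $x'/\sqrt\tau$ converge. By the martingale central limit theorem, the pair divided by $\sqrt\tau$ converges in law to two independent Gaussians. The same holds for the pair started near $x'$.

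The rescaled grid is fixed. By Scheffé's lemma, the cell masses of $F_t$ and $F'_{\tau-t}$ therefore differ by $o(1)$ in $\ell^1$ from those of $P=p_t^{\otimes2}$ and $P'=p_{\tau-t}(\cdot-x')^{\otimes2}$. So the inner product in (9) equals

$$\langle\Pi_sP,\Pi_sP'\rangle+o(\tau^{-d})=p_\tau(x')^2+O(\eta\tau^{-d})+o(\tau^{-d}).$$

Since $\eta$ is arbitrary, $\operatorname{Var}Y=o((\mathbb EY)^2)$. Chebyshev's inequality finishes the proof. ∎

### C. Transfers at a positive speed

The next lemma adapts the ball-chasing argument of [10], [11] to very small balls.

**Lemma IV.4.** *There is $c_0>0$ such that, if $\tau\to\infty$, $\log(1/\rho)=o(\tau)$ and $|x-x'|\le c_0\tau$, then*
$$\operatorname{dist}(\phi_\tau(B(x,\rho)),x')=O_P(\sqrt\tau).$$

*Proof.* The separation $y_t$ of two parcels is a diffusion that is elliptic on the connected set $\mathbb R^d\setminus\{0\}$. By the support theorem and compactness, $\mathbb E(e\cdot y_1)_+\ge\kappa>0$ whenever $|e|=|y_0|=1$.

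For an integer $k\ge0$, let $a$ be a point of $\phi_k(B(x,\rho))$ nearest to $x'$. Write $x'-a=R_ke$ with $|e|=1$ and $R_k\ge0$. Call $k$ *good* if the set has diameter at least 2. In that case connectedness gives a point $a'$ of the set with $|a'-a|=1$. Otherwise put $a'=a$.

Let $U=\phi_{k,k+1}(a)-a$ and $U'=\phi_{k,k+1}(a')-a$. If $R_k\ge L$, then (5) gives $R_{k+1}\le R_k-\psi_k$, where

$$\psi_k=\max(e\cdot U,\,e\cdot U')-\frac{|U|^2+|U'|^2}{2L}.$$

The maximum equals $e\cdot U+(e\cdot(U'-U))_+$. So, for a large constant $L$,
$$\mathbb E[\psi_k\mid\mathcal F_k]\ge\kappa\mathbf 1_{k\text{ good}}-\kappa/2.$$
The $\psi_k$ have bounded second moments. By (8), the expected number of times $k<\tau$ that are not good is $o(\tau)$. Hence $\sum_{k<\lfloor\tau\rfloor}\psi_k\ge\kappa\tau/3$ w.h.p.

With $c_0=\kappa/4$, it follows that w.h.p. $R_k<L$ for some $k<\tau$. From the first such time on, the nearest parcel moves as a Brownian motion. ∎

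**Proposition IV.5.** *Put $c_1=c_0/3$. Suppose $\delta\to0$, $\log(1/\delta)=o(\tau)$ and $|x-x'|\le c_1\tau$. Then w.h.p. some $\delta$-trim on $[0,\tau]$ steers $x$ exactly to $x'$.*

*Proof.* First consider a unit time interval and drifts $\lambda\chi(t)$, with $\lambda\in\mathbb R^d$, $0\le\chi\in C_c^\infty(0,1)$ and $\int\chi=1$. By (1), the derivative of the endpoint at $\lambda=0$ is
$$D\phi_1(x)\int_0^1\chi(t)D\phi_t(x)^{-1}dt.$$
For each realization this is invertible when $\chi$ is concentrated near $0$. By the inverse function theorem, for all small $\delta$ the $\delta$-trims reach a ball of radius $c\delta$ about $\phi_1(x)$, with a random $c>0$. So w.h.p. they reach all of $B(\phi_1(x),\delta^2)$.

Solving (1) backwards shows in the same way that w.h.p. every point of $B(\phi_1^{-1}(x'),\delta^2)$ can be steered to $x'$.

Now split $[0,\tau]$ into five phases of lengths $1,\tau',1,\tau',1$, and put $\rho=\delta^2$.

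- Phase 1 reaches a ball of radius $\rho$ at distance $O_P(1)$ from $x$.
- By Lemma IV.4, phase 2 carries some point of it to within $O_P(\sqrt\tau)$ of $x'$.
- Phase 3 reaches a ball of radius $\rho$ about the image of that point.
- Phase 5 steers to $x'$ every point of a ball of radius $\rho$ at distance $O_P(1)$ from $x'$.

The last two balls are independent of the wind in phase 4. By Lemma IV.3, w.h.p. that wind carries a point of the first into the second. ∎

## V. The Set of Free Velocities

Lemmas IV.1 and IV.4 give $c_0\le h(e)\le\Lambda$ for $|e|=1$. The function $h$ inherits positive homogeneity and subadditivity from $S_N$. It is therefore the support function of $K$, and $B(0,c_0)\subset K\subset B(0,\Lambda)$. A rotated cube is covered by a bounded number of translates of the original, so $h$ is rotation invariant when $W$ is isotropic. This proves the assertions about $K$ in Theorem III.1.

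### A. Small controls cannot outrun the fastest parcels

We use a block argument of the type found in first-passage percolation [18].

**Proposition V.1.** *Let $|e|=1$ and $\liminf_N\mathbb P(S_N(e)>cN)=0$. For every $\eta>0$ there is $\delta>0$ such that, w.h.p. as $n\to\infty$, every path from $[0,n]^d$ with $|g|\le\delta$ satisfies*
$$e\cdot(X(n)-X(0))\le(c+3\eta)n.$$

*Proof.* We have $c>0$, because $S_N(e)$ dominates a centered Gaussian variable. For $j\ge0$ and $i\in\mathbb Z^d$, consider the paths on $[jN,(j+1)N]$ that start in $N(i+[0,1]^d)$. Define

$$L_{j,i}=\sup_{|g|\le1}\ \sup_t\frac{|X(t)-X(jN)|}{N},\qquad G_{j,i}=\sup_{|g|\le\delta}\Big(\frac{e\cdot(X((j+1)N)-X(jN))}{N}-c-\eta\Big)_+ .$$

These pairs have a common law $(L,G)$ and are independent for different $j$. For $\delta\le1$ we have $G\le L$. By Jensen's inequality and Lemma IV.1,
$$\mathbb Ee^{\theta L}\le(N^de^{\lambda(1+N)})^{1/N},$$
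which is bounded in $N$ for each $\theta$.

Put $C_*=\sup_N\mathbb E(2L+3)^d$ and $\theta=(1+\log(C_*+1))/\eta$. For fixed $N$, continuous dependence in (1) gives
$$\limsup_{\delta\to0}\mathbb P(G>0)\le\mathbb P(S_N(e)>cN).$$
By the hypothesis and Cauchy–Schwarz, we can thus fix $N$, and then $\delta$, so that

$$\mathbb E[(2L+3)^de^{\theta G}]\le C_*+1 .$$

Let $m=\lfloor n/N\rfloor$. The indices $i_j=\lfloor X(jN)/N\rfloor$ of a path form an *admissible* sequence, meaning that $|i_{j+1}-i_j|_\infty\le L_{j,i_j}+1$. Each step has at most $(2L_{j,i_j}+3)^d$ choices. Summing over admissible sequences that start from $[0,n]^d$, independence gives

$$\mathbb E\sum\exp\Big(\theta\sum_{j<m}G_{j,i_j}\Big)\le(n+1)^d(C_*+1)^m .\tag{10}$$

Outside an event of probability $(n+1)^de^{-m}$, every such sequence therefore has $\sum_jG_{j,i_j}\le\eta m$. Then $e\cdot(X(mN)-X(0))\le(c+2\eta)n$.

By Lemma IV.1 and a union bound, w.h.p. all these paths stay in $B(0,n^2)$ and move less than $\sqrt n$ during $[mN,n]$. ∎

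There are two consequences. First, for $|e|=1$,

$$c<h(e)\quad\Longrightarrow\quad\liminf_N\mathbb P(S_N(e)>cN)>0,\tag{11}$$

since otherwise the proposition would give $h(e)\le c$.

Second, apply the proposition to a finite net of directions and use Lemma IV.1. For every $\eta>0$ there is $\delta\in(0,\eta]$ such that, w.h.p., all paths from $[0,n]^d$ with $|g|\le\delta$ satisfy

$$\operatorname{dist}(X(n)-X(0),\,nK)\le\eta n .\tag{12}$$

### B. Small controls can match the fastest parcels

By (11), a fast parcel exists with a probability bounded away from zero. We need a probability close to one. The difficulty is that a vehicle which falls behind a fastest parcel cannot expect to catch up with it. We therefore use Marton's coupling [19], and insert extra stretches of wind wherever the coupling fails.

**Proposition V.2.** *Let $M_n(e)$ be the maximum of $e\cdot X(n)$ over $\delta$-trims on $[0,n]$, with $X(0)=0$. If $\delta\to0$ and $\log(1/\delta)=o(n)$, then*
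$$\mathbb EM_n(e)\ge(h(e)-o(1))\,n\qquad\text{uniformly in }|e|=1.$$

*Proof.* By Lemma IV.1, $M_n(e)/n$ is bounded in $L^2$, and its mean is Lipschitz in $e$ uniformly in $n$. It is thus enough to treat one direction $e$. Fix $0<c<h(e)$ and a small $\eta>0$.

*Step 1: a favorable wind.* Cover $[0,N]^d$ by $\lceil1/\eta\rceil^d$ cubes of side $\eta N$. By (11) and homogeneity, there is $p>0$ such that, for all large $N$, with probability at least $2p$ some $x_0\in[0,\eta N]^d$ satisfies $e\cdot(\phi_N(x_0)-x_0)>cN$.

Fix an integer $m\ge1/\eta$ with $\sqrt{m\log(1/p)/2}\le\eta^2m$, and take $N=m\ell$ with $\ell\to\infty$. A *slab* is the increment process of $W$ over a time interval of length $\ell$. Let $\mu$ be its law. Call a slab *tame* if its flow map moves no point of $B(0,\ell^2)$ by more than $\Lambda\ell$. A slab is tame w.h.p.

Let $E$ be the event that $x_0$ exists and the first $m$ slabs are tame. Then $\mathbb P(E)\ge p$ for large $\ell$. Let $\omega=(\omega_1,\dots,\omega_m)$ have the law $\mu^{\otimes m}(\cdot\mid E)$. Let $x_0,\dots,x_m$ be the successive positions of the fast parcel in $\omega$. For large $\ell$ they lie in $B(0,\ell^2)$, and $|x_i-x_{i-1}|\le\Lambda\ell$.

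*Step 2: the coupling.* Generate pairs $(\omega_i,\omega_i')$ successively. Given the earlier pairs, couple maximally the conditional law of $\omega_i$ given $\omega_1,\dots,\omega_{i-1}$ with $\mu$. Then $\omega_i'$ has law $\mu$ and is independent of the earlier pairs. Pinsker's inequality and the chain rule for relative entropy give

$$\sum_i\mathbb P(\omega_i\ne\omega_i')\le\sqrt{m\log(1/p)/2}\le\eta^2m .$$

With probability at least $1-\eta$, there are at most $\eta m$ mismatches.

*Step 3: a new wind.* Put $k_0=\lceil\sqrt d\,\eta m/c_1\rceil$ and $k_1=\lceil2\Lambda/c_1\rceil$. Take spare slabs of law $\mu$, independent of each other and of the whole coupling. Build a wind by concatenating:

- first, $k_0$ spare slabs;
- then, for $i=1,\dots,m$, the slab $\omega_i'$, followed by $k_1$ spare slabs if $\omega_i'\ne\omega_i$;
- finally, spare slabs forever.

Reveal $\omega_i$ together with $\omega_i'$. The type of the next slab is determined by what has already been revealed. In either case its conditional law is $\mu$. The new wind is therefore a copy of $W$.

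*Step 4: the flight.* Use the first $k_0$ slabs to steer from $0$ to $x_0$. In $\omega_i'$, coast from $x_{i-1}$. If $\omega_i'=\omega_i$, this ends at $x_i$. Otherwise it ends within $2\Lambda\ell$ of $x_i$, provided $\omega_i'$ is tame, and we use the inserted slabs to steer exactly to $x_i$.

The endpoints of these transfers depend only on the coupling, so they are independent of the spare slabs. There are at most $m+1$ transfers. By Proposition IV.5, all succeed w.h.p. if $\log(1/\delta)=o(\ell)$.

With at most $\eta m$ mismatches, the vehicle reaches $x_m$ by time $(1+C\eta)N$, where $C$ depends only on $\Phi$. Choose $\ell=\lfloor n/((1+C\eta)m)\rfloor$, and coast from $x_m$ until time $n$. This last displacement is $O_P(\sqrt n)$. Since $e\cdot x_m\ge(c-\sqrt d\,\eta)N$,

$$\mathbb P\big(M_n(e)\ge(c-C'\eta)n\big)\ge1-\eta-o(1).$$

The $L^2$ bound gives $\liminf\mathbb EM_n(e)/n\ge c-C''\sqrt\eta$. Let $\eta\to0$ and $c\to h(e)$. ∎

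### C. Tracking with a finite forecast

**Proposition V.3.** *Fix $T>0$ and $\theta\in(0,1)$, and put $\tau=T/\varepsilon$. Let $Z$ be a deterministic Lipschitz curve with $Z(0)=0$ and $\dot Z\in\theta K$. If $H/\log(1/\varepsilon)\to\infty$, there is a random $\varepsilon^2$-trim on $[0,\tau]$ such that:*

- *its restriction to $[0,s]$ depends only on the wind up to time $\min(s+H,\tau)$;*
- *w.h.p. its path from $0$ satisfies $X(\tau)=Z(\tau)$ and $\max|X-Z|\le\log^3(1/\varepsilon)$.*

*Proof.* We may assume $H\le\log^2(1/\varepsilon)$. Put $n=\lfloor\sqrt{H\log(1/\varepsilon)}\rfloor$, so that $\log(1/\varepsilon)\ll n\ll H$.

Let $\tilde Z(s)=Z(\min(\tau,s\tau/(\tau-H)))$. This curve reaches $Z(\tau)$ at time $\tau-H$ and stays within $CH$ of $Z$. For small $\varepsilon$ its velocity lies in $\theta'K$, where $\theta'=(1+\theta)/2$.

Let $j_*=\lceil(\tau-H)/n\rceil$ and $Y_j=(X(jn)-\tilde Z(jn))/n$. On $[jn,(j+1)n]$, for $j<j_*$, use a trim that maximizes the displacement along $e_j=-Y_j/|Y_j|$. If $Y_j=0$, use any unit vector.

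Put $U_j=Y_{j+1}-Y_j$. By Proposition V.2 and Lemma IV.1, for small $\varepsilon$,

$$\mathbb E[e_j\cdot U_j\mid\mathcal F_{jn}]\ge\kappa:=\tfrac12(1-\theta')c_0,\qquad \mathbb E[e^{2|U_j|}\mid\mathcal F_{jn}]\le C .$$

By (5), $|Y_{j+1}|-|Y_j|$ has conditional mean at most $-\kappa/2$ when $|Y_j|$ exceeds a constant. Its absolute value is at most $|U_j|$. A second-order expansion gives, for a small fixed $\beta>0$,

$$\mathbb E[e^{\beta|Y_{j+1}|}\mid\mathcal F_{jn}]\le(1-\beta\kappa/4)\,e^{\beta|Y_j|}+C .$$

So $\mathbb Ee^{\beta|Y_j|}$ is bounded uniformly in $j$ and $\varepsilon$.

It follows that $|X(j_*n)-Z(\tau)|=O_P(n)$, while the remaining time lies in $(H-n,H]$. By Proposition IV.5, w.h.p. a last trim reaches $Z(\tau)$ exactly. If there is none, use zero.

Finally, a union bound gives $\max_j|Y_j|\le C\log(1/\varepsilon)$ w.h.p. Lemma IV.1 bounds the motion within all blocks by $\Lambda H$ w.h.p. Thus $\max|X-Z|=O(\log^{5/2}(1/\varepsilon))$ w.h.p. ∎

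## VI. Proof of Theorem III.1

For a flight $(r,v,T)$, define its excess displacement

$$\Delta(t)=r(t)-r_0-\int_0^t\big(v(t')+\bar w(r(t'),t')\big)\,dt'.$$

Let $V_A(\eta)$ be the infimum of (3) over flights with continuous $r$, with terminal errors at most $\eta$, and with $\max_t|\Delta(t)-\int_0^tz|\le\eta$ for some $A$-valued $z$.

**Lemma VI.1.** *$V_A$ is finite and attained, and $V_A(\eta)\to V_A$ as $\eta\to0$.*

*Proof.* Take $T=1$ and $z=0$. Let $v$ be a linear function meeting the velocity constraints, plus $\lambda\chi(t)$, where $\chi$ is a bump of integral 1. Then $r(1)-\lambda$ is bounded and continuous in $\lambda$. Brouwer's theorem gives a $\lambda$ with $r(1)=r_f$, so $V_A<\infty$.

Now take flights with tolerances $\eta_j\to0$ and bounded costs, and extend $u_j,z_j$ by zero. Along a subsequence, $T_j\to T$, and $u_j,z_j$ converge weakly in $L^2$. The limit $z$ is $A$-valued by convexity. The functions $v_j$ and $\int z_j$ converge uniformly.

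By Gronwall's inequality, the $r_j$ approach the corresponding solution of (4). That solution meets the terminal constraints, and $T>0$ because $r_f\ne r_0$. Lower semicontinuity of (3) gives both remaining claims. ∎

Put $J_1=V_0+1$ and $T_1=J_1/C_I$. For the lower bounds only flights with $J\le J_1$ matter. They have $T\le T_1$ and

$$|v(t)-v(t')|\le\sqrt{2J_1|t-t'|}.\tag{13}$$

Their drifts are thus bounded by a deterministic constant $B$.

### A. Lower bound for every horizon

Extend each such flight to $[0,T_1]$ with $u=0$. Given $\eta$, take $\delta$ from (12). Divide $[0,T_1]$ into intervals of a fixed length $t_1\le\eta$.

By Lemma IV.1 and a union bound, w.h.p. all these flights move at most $\Lambda_Bt_1$ on each interval. For small enough $t_1$, independent of $\varepsilon$, (13) then shows that the drift varies by at most $\delta/2$ on each interval. It therefore stays within $\delta$ of a point $q$ of a fixed finite net.

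Cover $B(r_0,\Lambda_BT_1)$ by finitely many cubes of side $t_1$. For each interval, cube and $q$, apply (12) with $n=t_1/\varepsilon$ in the frame moving with velocity $q$, using (F3). The number of cases does not depend on $\varepsilon$.

So w.h.p., for all flights at once, the increment of $\Delta$ over each interval lies within $2\eta t_1$ of $t_1K$. Hence $\max|\Delta-\int z|\le C\eta$ for some $K$-valued $z$. Every flight with terminal errors at most $\eta$ then costs at least $V_K(C\eta)$. Lemma VI.1 gives (a), and also the lower bound for $V^\varepsilon$.

### B. Attaining the bound with a long forecast

Let $(u^*,v^*,z^*,T)$ be optimal for $V_K$. Take a smooth bump $\chi\ge0$ of integral 1 supported in $(0,T)$. In (4), use the velocity $v^*+\lambda\chi$ and the input $\theta z^*$.

The derivative of $r(T)$ in $\lambda$, at $(\lambda,\theta)=(0,1)$, is close to the identity if $\chi$ is concentrated near $T$. The implicit function theorem gives $\lambda(\theta)\to0$ as $\theta\uparrow1$ for which the resulting flight $(r_\theta,v_\theta)$ meets the terminal constraints.

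Fix $\theta<1$, put $\tau=T/\varepsilon$, and define

$$Z(s)=\theta\int_0^sz^*(\varepsilon s')\,ds',\qquad\gamma(s)=\frac{r_\theta(\varepsilon s)}{\varepsilon}-Z(s).$$

We fly with $v(t)=v_\theta(t)+a(t/\varepsilon)$, where $a$ is an $\varepsilon^2$-trim. By (F3), $X(s)=r(\varepsilon s)/\varepsilon-\gamma(s)$ is a path in $W^\gamma$ with drift $a+f(X-Z,s)$, where

$$f(y,s)=\bar w(r_\theta(\varepsilon s)+\varepsilon y,\varepsilon s)-\bar w(r_\theta(\varepsilon s),\varepsilon s).$$

We need $X(\tau)=Z(\tau)$. If $\bar w$ does not depend on $r$, then $f=0$ and Proposition V.3 applies directly.

Otherwise we absorb $f$ into the eddies. Since $\operatorname{div}f=0$, we have $f_i=\sum_j\partial_j\Psi_{ij}$ for the antisymmetric potential

$$\Psi_{ij}(y)=\int_0^1\sigma^{d-2}\big(f_i(\sigma y)\,y_j-f_j(\sigma y)\,y_i\big)\,d\sigma .$$

Let $R=\log^3(1/\varepsilon)$, and cut $\Psi$ off smoothly between $|y|=R$ and $|y|=2R$. The result $\tilde\Psi$ has Sobolev norm of order $\alpha$ at most $C\varepsilon R^{2+d/2}$. The field $\tilde f=\operatorname{div}\tilde\Psi$ is divergence-free and equals $f$ for $|y|\le R$. Put

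$$\tilde W(x,s)=W^\gamma(x,s)+\int_0^s\tilde f(x-Z(s'),s')\,ds'.$$

This is a deterministic shift of a Gaussian field. Its squared Cameron–Martin norm on $[0,\tau]$ is a constant times

$$\int_0^\tau\!\!\int\big|\Phi(k)^{-1/2}\widehat{\tilde f}(k,s)\big|^2dk\,ds\le C\int_0^\tau\!\!\int(1+|k|)^{2\alpha}\big|\widehat{\tilde\Psi}(k,s)\big|^2dk\,ds\le C\varepsilon R^{d+4}\to0 .$$

Here the inverse is taken on $k^\perp$, and we used (W3). The laws of $\tilde W$ and $W$ on $[0,\tau]$ are thus equivalent, and their total variation distance tends to zero.

Choose $a$ by applying Proposition V.3 to $\tilde W$, which is known with the same horizon as $W$. W.h.p. the resulting path stays within $R$ of $Z$ and ends at $Z(\tau)$. Along it $\tilde f=f$. By (F3) and uniqueness, it is the true path $X$.

The law is therefore exact, and $|u-u^*|\le C|\lambda(\theta)|+\varepsilon$. Letting $\theta\uparrow1$ slowly enough as $\varepsilon\to0$ proves (b). With Section VI-A, it also proves $V^\varepsilon\to V_K$.

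### C. A short forecast gives no gain

We may take $H=\lceil c_2\log(1/\varepsilon)\rceil$, with $c_2$ chosen below. Switch the control off once its energy reaches $J_1$. This respects the horizon, changes no flight with $J\le J_1$, and makes (13) hold at all times.

Let $X(s)=r(\varepsilon s)/\varepsilon$ for $s\le\lceil T_1/\varepsilon\rceil$, and let $g$ be its drift. By Lemma IV.1 and a union bound, w.h.p. $X$ stays within $\varepsilon^{-2}$ of its start and moves at most $\log^2(1/\varepsilon)$ in each unit time step. With (13), this gives

$$|g(s)-g(s')|\le\varepsilon^{1/3}\qquad\text{for }|s-s'|\le H+1.\tag{14}$$

For an integer $k\ge H$, let $\hat X_k$ be the path that starts from $X(k-H)$ at time $k-H$ with the constant drift $q_k=g(k-H)$. Both $q_k$ and $\hat X_k(k)$ are $\mathcal F_k$-measurable. Hence the vectors

$$\xi_k=\hat X_k(k+1)-\hat X_k(k)-q_k$$

are independent with law $N(0,b(0))$. We show that $X$ stays close to $\hat X_k$ until time $k+1$.

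Let $\Gamma_{j,i}\ge1$ be the supremum of $|D\phi^q_{j,t}(x)|$ and $|D\phi^q_{j,t}(x)^{-1}|$ over $t\in[j,j+1]$, $|q|\le B$, and $x$ within distance 1 of the unit cube $i$. Define $L_{j,i}$ and admissible sequences as in Proposition V.1, with $N=1$ and drift bound $B$.

Put $p=6(2d+3)$. By (F2) and Lemma IV.1, $C_p=\mathbb E[(2L+3)^d\Gamma^{2p}]$ is finite. Set $c_2=1/\log C_p$.

There are $O(\varepsilon^{-2d-1})$ relevant starting times and cubes. Counting as in (10), the probability that some admissible sequence of $H+1$ steps from one of them has $\prod_j\Gamma_{j,i_j}^2>\varepsilon^{-1/6}$ is at most

$$C\varepsilon^{-2d-1}\,C_p^{H+1}\,\varepsilon^{p/6}=O(\varepsilon).$$

Suppose $\hat X_k(j)$ lies in cube $i$, where $k-H\le j\le k$. Write $X$ in the form (1) relative to $\phi^{q_k}$, and use (14). This gives

$$\max_{[j,j+1]}|X-\hat X_k|\le\Gamma_{j,i}^2\big(|X(j)-\hat X_k(j)|+\varepsilon^{1/3}\big),$$

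provided the right side is less than 1. By induction, w.h.p. $|X-\hat X_k|\le(H+1)\varepsilon^{1/6}$ on $[k-H,k+1]$, for all $k$ at once.

Thus $\Delta(\varepsilon(k+1))-\Delta(\varepsilon k)=\varepsilon(\xi_k+o(1))$, uniformly in $k$. The partial sums of the $\xi_k$ are uniformly $O_P(\varepsilon^{-1/2})$. The first $H$ steps and any fractional step contribute $o(1)$ to $\Delta$. So $\max|\Delta|\to0$ in probability, and Lemma VI.1 with $A=\{0\}$ gives the lower bound in (c).

For the deterministic optimal control of $V_0$, (2) is an Itô equation, and $\Delta$ is a Brownian motion with covariance $\varepsilon b(0)$. By Gronwall's inequality the miss is $O_P(\sqrt\varepsilon)$. This completes (c).

### D. The gain is strict

Suppose $V_K=V_0$, and take an optimal flight for $V_0$. Rescale its time slightly, keeping the same spatial curve. Also perturb $v$ by a small smooth function that preserves the velocity constraints. The resulting defect $z=\dot r-v-\bar w$ is uniformly small, so it lies in $K$.

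The cost must therefore be stationary under these variations. Varying $v$ shows that $u$ is constant, and zero in the intercept case. Varying the time gives $\frac12|u|^2=C_I$. This is impossible for an intercept. For a rendez-vous it gives $V_0=\sqrt{2C_I}\,|v_f-v_0|$. This proves (d) and the theorem. ∎

## VII. Uniform Mean Winds and the ZEM/ZEV Formulation

Let $\bar w=\bar w(t)$. Only the time average of $z$ affects the endpoint of (4), and this average lies in $K$. The limit cost is thus the smallest of the costs for the uniform winds $\bar w(t)+z$ with $z\in K$.

### A. Rendez-vous case

Put $D(T)=r_f-r_0-\int_0^T\bar w\,dt-\frac T2(v_0+v_f)$. For fixed $T$ and $z$, the minimum energy is $|v_f-v_0|^2/(2T)+6|D(T)-Tz|^2/T^3$ [1, Sec. III]. Hence

$$V_K=\min_{T>0}\Big[C_IT+\frac{|v_f-v_0|^2}{2T}+\frac{6\operatorname{dist}(D(T),TK)^2}{T^3}\Big].$$

For a minimizing $T$, define

$$t_{go}=T-t,\qquad\mathbf{ZEM}=r_f-r-v\,t_{go}-\int_t^T\bar w,\qquad\mathbf{ZEV}=v_f-v.$$

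Let $\pi_K$ be the nearest-point projection onto $K$. The best $z$ is $\pi_K\nu$, where $\nu=\mathbf{ZEM}/t_{go}-\mathbf{ZEV}/2$. The optimal feedback for (4) is then

$$u^*=\frac{\mathbf{ZEV}}{t_{go}}+\frac6{t_{go}}\,(\nu-\pi_K\nu).$$

With $K$ replaced by $\{0\}$, this is the classical law $6\,\mathbf{ZEM}/t_{go}^2-2\,\mathbf{ZEV}/t_{go}$. Turbulence adds the dead zone $K$.

### B. Intercept case

In the same way, with $D(T)=r_f-r_0-\int_0^T\bar w\,dt-Tv_0$ and $\nu=\mathbf{ZEM}/t_{go}$,

$$V_K=\min_{T>0}\Big[C_IT+\frac{3\operatorname{dist}(D(T),TK)^2}{2T^3}\Big],\qquad u^*=\frac3{t_{go}}\,(\nu-\pi_K\nu).$$

### C. Isotropic eddies with no mean wind

Let $K=B(0,c_*)$, $\bar w=0$, $v_0=v_f=0$ and $L=|r_f-r_0|$. The function to be minimized is $C_IT+6(L-c_*T)_+^2/T^3$, which is convex. The optimal flight time is the unique root in $(0,L/c_*)$ of

$$C_IT^4-6c_*^2T^2+24c_*LT-18L^2 .$$

For $c_*=0$ this reduces to the quartic of [1]. We have $V_K\le C_IL/c_*$ and $V_0=\frac43(18C_I^3L^2)^{1/4}$, so

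$$\frac{V_K}{V_0}\le\frac34\Big(\frac{C_IL^2}{18c_*^4}\Big)^{1/4}.$$

When energy is weighted heavily, the forecast therefore reduces the limit cost by an arbitrarily large factor.

## VIII. Conclusions

For long flights in incompressible Kraichnan turbulence satisfying (W1)–(W3), the eddies act as a free engine whose velocities are those of the fastest air parcels. The full benefit is available with a forecast much longer than $\log(1/\varepsilon)$ eddy times, and none of it with a forecast below a small multiple of that. For spatially uniform mean winds, the limit law keeps the ZEM/ZEV form, with a dead zone.

The results are asymptotic, give no rate of convergence, and assume an error-free forecast. The set $K$ is characterized but not computed, and we give no efficient algorithm for the trims. Winds with a positive correlation time, and the exact cost for general horizons proportional to $\log(1/\varepsilon)$, are not treated.
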